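# THE EXACT GAP IN GINER'S ESTIMATE FOR THE CLARKE SUBDIFFERENTIAL OF AN INTEGRAL FUNCTIONAL

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider an integral functional on $L_p(\Omega,E)$, $1\le p<\infty$, where the measure is atomless, $E$ is finite dimensional, and the integrand is normal and satisfies Giner's growth condition. We compute its Clarke derivative at every point where its Clarke subdifferential is non-empty. We then determine all pairs of non-empty sets which can occur as the two sides of Giner's subdifferential inclusion. Strict inclusion between non-empty sets is possible if and only if $p=1$ or $\dim E\ge2$, and it then occurs for differentiable integrands.

*AMS subject classification:* 49J52, 28B20, 46E30.

## 0. Introduction

Let $f$ be a normal integrand on $\Omega\times E$, with $E$ finite dimensional, and let $I_f$ be its integral functional on $L_p$, $1\le p<\infty$. After R. T. Rockafellar had treated convex integrands [13] and F. H. Clarke Lipschitz ones [4], E. Giner [8] showed that a lower growth condition alone gives

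$$(I_f)^\uparrow(x;y)\le I_{f^\uparrow(x;.)}(y),\tag{0.1}$$

$$\partial^\uparrow I_f(x)\subset L_q(D),\qquad D(\omega)=\partial^\uparrow f_\omega(x(\omega)).\tag{0.2}$$

Here $q$ is conjugate to $p$, and $L_q(D)$ is the set of selections of $D$ which belong to $L_q$.

Later work has given sufficient conditions for equality. Giner and J.-P. Penot [10] use regularity of the integrand. For $p>1$ and an atomless measure, Giner [9] assumes that $D(\omega)$ is the closed convex hull of the limiting subdifferential, and that the latter has a selection in $L_q$. P. Evgeniev and M. Minkov [7] obtain equality for all indicator integrands. Evgeniev [6] obtains it, also for $p=1$, when $\partial^\uparrow I_f(x)\ne\emptyset$ and almost every $f_\omega$ is Lipschitz near $x(\omega)$. The last two papers allow atoms and infinite dimensional $E$. These results might suggest that (0.2) is an equality whenever its left side is non-empty.

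We show that it is not, and we determine exactly how far equality can fail. Suppose that the measure is atomless, that the growth condition holds, and that $\partial^\uparrow I_f(x)\neq\emptyset$. Theorem A gives a formula for $(I_f)^\uparrow(x;y)$. For $p>1$, each side of (0.1) equals one and the same integral if certain rescaled subgradients, evaluated at $y$, have positive parts tending to zero, and equals $+\infty$ otherwise. For the right side the convergence is almost everywhere; for the left side it is in measure.

The formula yields $\partial^\uparrow I_f(x)=L_q(C)$ for a multifunction $C$ with closed convex values. Theorem B shows that a measurable pair $(C,D)$ with $L_q(C)\neq\emptyset$ occurs if and only if, at almost every point where $C\ne D$, the set $C$ is unbounded and

$$C\subset D\quad\text{if }p=1,\qquad\qquad D=\overline{C+\operatorname{rec}D}\ \text{ and }\ \dim\operatorname{rec}D\ge2\quad\text{if }p>1.$$

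Here $\operatorname{rec}D$ is the recession cone of $D$. For instance, for every $p$, the set $C$ can be a half-line while $D$ is a plane. Finally, for $p>1$ and $E=\mathbb R^2$, we show that no other pointwise subdifferential can turn (0.2) into an equality.

## 1. Preliminaries

Let $F$ be a lower semicontinuous function on a Banach space, finite at $x$. By [14],

$$F^\uparrow(x;y)=\sup_{\varepsilon>0}\ \limsup_{\substack{x'\to x,\ F(x')\to F(x)\\ t\to0_+}}\ \inf_{\|y'-y\|\le\varepsilon}\frac{F(x'+ty')-F(x')}{t}.\tag{1.1}$$

The set $\partial^\uparrow F(x)=\{x^*:\langle x^*,.\rangle\le F^\uparrow(x;.)\}$ is non-empty if and only if $F^\uparrow(x;0)>-\infty$, and $F^\uparrow(x;.)$ is then its support function.

Let $E\ne\{0\}$ be a Euclidean space with closed unit ball $B$. We write $\sigma(K,v)=\sup_{k\in K}\langle k,v\rangle$, and $K^\circ$ for the polar of a cone $K$. For a lower semicontinuous $g$ on $E$, finite at $e$, the Fréchet subdifferential $\partial^Fg(e)$ consists of the $e^*$ such that $g(e+h)\ge g(e)+\langle e^*,h\rangle-o(|h|)$. Consider all sequences with $e_n\to e$, $g(e_n)\to g(e)$ and $e_n^*\in\partial^Fg(e_n)$. The limits of $e_n^*$ form the limiting subdifferential $\partial^Lg(e)$, and the limits of $t_ne_n^*$ with $t_n\to0_+$ form the cone $\partial^\infty g(e)$. One has ([12], Theorems 2.34, 2.38 and 3.57)

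$$\partial^\uparrow g(e)=\overline{\operatorname{co}}\,\big(\partial^Lg(e)+\partial^\infty g(e)\big).\tag{1.2}$$

Throughout, $(\Omega,\mathcal S,\mu)$ is complete, $\sigma$-finite and **atomless**, with $\mu(\Omega)>0$. We fix a bounded measurable $\gamma>0$ with $\int\gamma\,d\mu=1$ and put $\nu=\gamma\mu$. Convergence *in measure* refers to $\nu$; it amounts to convergence in $\mu$-measure on each set of finite measure.

The integrand $f:\Omega\times E\to\mathbb R\cup\{\infty\}$ is normal: it is jointly measurable and each $f_\omega=f(\omega,.)$ is lower semicontinuous. We write $f(z)$ for $\omega\mapsto f_\omega(z(\omega))$, and often omit $\omega$ in the same way elsewhere. The point $x\in L_p$ is such that $f(x)$ is integrable. The growth condition of [8] is then equivalent to the existence of $a\in L_1$, $a\geq 0$, and a constant $b\ge0$ with

$$f_\omega(e)\ge f_\omega(x(\omega))-a(\omega)-b|e-x(\omega)|^p.\tag{G}$$

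It is assumed from now on. Thus $I_f(z)=\int f(z)\,d\mu>-\infty$ for all $z\in L_p$.

LEMMA 1.1. *The functional $I_f$ is lower semicontinuous. For every $\eta>0$ there is $c_\eta\geq0$ such that*

$$I_f(z)\ge I_f(x)-\eta-c_\eta\|z-x\|_p^p\qquad(z\in L_p).$$

*If $z_n\to x$ in $L_p$ and $\limsup I_f(z_n)\le I_f(x)$, then $f(z_n)\to f(x)$ in $L_1$.*

PROOF. The first assertion follows from (G) and Fatou's lemma. The inequality follows from it near $x$, and from (G) elsewhere. For the last assertion we argue as in [8], Proposition 3.4. The functions $(f(x)-f(z_n))^+$ are bounded by $a+b|z_n-x|^p$, and they tend to $0$ a.e. along any subsequence on which $z_n\to x$ a.e. So they tend to $0$ in $L_1$, and the identity $|t|=t+2(-t)^+$ concludes. ∎

When $f_\omega(e)$ is finite, set

$$\kappa_\omega(e)=\inf\{k\ge0: f_\omega(e')\ge f_\omega(e)-k|e'-e|\ \text{ for all }e'\in E\}\in[0,\infty].$$

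DEFINITION. The *weight* of $e^*\in\partial^Ff_\omega(e)$ is

$$w_\omega(e,e^*)=|e^*|\quad\text{if }p>1,\qquad w_\omega(e,e^*)=\max\{|e^*|,\kappa_\omega(e)\}\quad\text{if }p=1.$$

For $\rho,\delta>0$ and $v\in E$ we put

$$\begin{aligned}
U_\delta(\omega)&=\{e:|e-x(\omega)|\le\delta,\ f_\omega(e)\le f_\omega(x(\omega))+\delta\},\\
G_{\rho,\delta}(\omega)&=\{e^*:\ e^*\in\partial^Ff_\omega(e)\text{ and }w_\omega(e,e^*)\le\rho\text{ for some }e\in U_\delta(\omega)\},\\
L(\omega)&=\bigcup_{\rho>0}\bigcap_{\delta>0}\overline{G_{\rho,\delta}(\omega)},\\
\ell(\omega)&=\inf\{\rho:G_{\rho,\delta}(\omega)\ne\emptyset\text{ for all }\delta\},\\
s_{\rho,\delta}(\omega,v)&=\rho^{-1}\sigma\big(G_{\rho,\delta}(\omega)\cup\{0\},v\big).
\end{aligned}$$

The function $s_{\rho,\delta}(\omega,.)$ is sublinear, lies between $0$ and $|.|$, and increases with $\delta$. By compactness,

$$\sigma(L(\omega),v)=\sup_\rho\inf_\delta\sigma(G_{\rho,\delta}(\omega),v).\tag{1.3}$$

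LEMMA 1.2. *If $p>1$, then $L=\partial^Lf(x)$ and $\ell=d(0,\partial^Lf(x))$. If $p=1$, then $\ell=\kappa(x)$.*

PROOF. The case $p>1$ is immediate. Let $p=1$ and fix $\omega$. If $e_n\to x$ and $\kappa(e_n)\le\rho$, lower semicontinuity gives $\kappa(x)\le\rho$. Hence $\kappa(x)\le\ell$.

Conversely, let $\rho>\kappa(x)$ and $\eta>0$. The function $f(e)+\rho(|e-x|^2+\eta^2)^{1/2}$ has a minimizer $z$, which satisfies $f(z)\le f(x)+\rho\eta$ and $(\rho-\kappa(x))|z-x|\le\rho\eta$. The penalty is smooth and $\rho$-Lipschitz, so $f$ has a subgradient of weight at most $\rho$ at $z$. Letting $\eta\to0$ gives $\ell\le\rho$. ∎

## 2. Measurability of the weighted subgradients

LEMMA 2.1. *The set $\Gamma=\{(\omega,e,e^*):e^*\in\partial^Ff_\omega(e)\}$ is product measurable, and $w$ is measurable on it. For positive measurable functions $\rho$ and $\delta$, the multifunction $\omega\mapsto\overline{G_{\rho(\omega),\delta(\omega)}(\omega)}$ is measurable. The functions $\ell(\omega)$, $s_{\rho,\delta}(\omega,v)$ and $\sigma(L(\omega),v)$ are measurable in $(\omega,v)$.*

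PROOF. Take measurable maps $(e_j,r_j)$ whose values are dense in $\operatorname{epi}f_\omega$. A triple with $f_\omega(e)<\infty$ belongs to $\Gamma$ if and only if for every integer $k\geq1$ there is an integer $m\geq1$ such that, for all $j$,

$$|e_j-e|<1/m\ \Longrightarrow\ r_j\ge f_\omega(e)+\langle e^*,e_j-e\rangle-|e_j-e|/k.$$

Similarly, $\kappa_\omega(e)\le\rho$ means that $r_j\ge f_\omega(e)-\rho|e_j-e|$ for all $j$. This proves the first assertion. The second follows from the projection theorem ([2], III.23). The third follows from the second and (1.3), since countably many values of $\rho$ and $\delta$ suffice. ∎

Every measurable choice below is made from a multifunction with non-empty values and measurable graph, and so is permitted by [2], III.22. We also use the interchange theorem ([13], 3A): if $g$ is normal and $I_g\not\equiv+\infty$ on $L_p$, then $\inf_{L_p}I_g=\int\inf_Eg_\omega\,d\mu$.

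## 3. The Clarke derivative of an integral functional

Let $\mathcal T$ be the set of $y\in L_p$ such that

$$s_{\rho,\delta}(.,y(.))\longrightarrow0\quad\text{in measure as }(\rho,\delta)\to(\infty,0).$$

THEOREM A. *Under the assumptions of Section 1, $\partial^\uparrow I_f(x)\ne\emptyset$ if and only if $\ell\in L_q$. In that case, for all $y\in L_p$,*

$$(I_f)^\uparrow(x;y)=\begin{cases}\displaystyle\int_\Omega\sigma(L(\omega),y(\omega))\,d\mu&\text{if }y\in\mathcal T,\\ +\infty&\text{otherwise.}\end{cases}\tag{3.1}$$

*Moreover $\mathcal T=L_p(T)$ for a measurable multifunction $T$ whose values are closed convex cones, and*

$$\partial^\uparrow I_f(x)=L_q(C),\qquad C=\overline{\operatorname{co}}\,(L+T^\circ).\tag{3.2}$$

The new content lies in (3.1) and (3.2). For $p>1$ the condition $\ell\in L_q$ already appears in [9], and the role of global minorants on $L_1$ is known from [3].

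The proof rests on a sequential formula, in the spirit of Treiman's description of the Clarke cone [15] and of the mean value inequality of Clarke and Ledyaev [5].

DEFINITION. A *test sequence* is a sequence of measurable pairs $(z_n,z_n^*)$ such that $z_n^*\in\partial^Ff(z_n)$ a.e., $z_n\to x$ in $L_p$, the numbers $I_f(z_n)$ are finite and tend to $I_f(x)$, and each $w_n=w(z_n,z_n^*)$ belongs to $L_q$.

PROPOSITION 3.1. *For every $y\in L_p$,*

$$(I_f)^\uparrow(x;y)=\sup\ \limsup_n\Big(\int\langle z_n^*,y\rangle\,d\mu-\varepsilon\|w_n\|_q\Big),$$

*where the supremum is over all $\varepsilon>0$ and all test sequences.*

PROOF OF THE INEQUALITY $\ge$. Let $z\in L_p$, with $I_f(z)$ finite, and let $z^*$ be a measurable selection of $\partial^Ff(z)$. Suppose that $k\in L_q$, $k>|z^*|$, and that a.e.

$$f(z+h)\ge f(z)-k|h|-\beta|h|^p\qquad(h\in E),\tag{3.3}$$

where $\beta\geq0$ is a constant, equal to $0$ if $p=1$. We claim that

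$$\liminf_{t\to0_+}\ \inf_{\|y'-y\|_p\le\varepsilon/2}\frac{I_f(z+ty')-I_f(z)}t\ge\int\langle z^*,y\rangle\,d\mu-\varepsilon\|k\|_q.\tag{3.4}$$

Take $t_j\to0_+$ and $\|y_j-y\|_p\le\varepsilon/2$, and put

$$Q_j=t_j^{-1}\big(f(z+t_jy_j)-f(z)\big)+\beta t_j^{p-1}|y_j|^p+2k|y_j-y|.$$

By (3.3), $Q_j\ge k|y_j-y|-k|y|$. Fix $\omega$. Along a subsequence where $|y_j(\omega)|\to\infty$, we have $Q_j\to\infty$. Along one where $y_j(\omega)$ is bounded,

$$Q_j\ge\langle z^*,y_j\rangle+2k|y_j-y|-o(1)\ge\langle z^*,y\rangle-o(1).$$

Fatou's lemma and Hölder's inequality now give (3.4).

Consider a test sequence and put $k_n=w_n+\gamma/n$. If $p=1$, then (3.3) holds for $(z_n,k_n)$, and (1.1) and (3.4) give the result.

If $p>1$, choose a measurable minimizer $\bar z$ of $f_\omega+(b+1)|.-x(\omega)|^p$. By (G), $|\bar z-x|^p\le a$ and $f(\bar z)$ is integrable. The negative gradient $\bar z^*$ of the penalty belongs to $\partial^Ff(\bar z)$. With $c=(b+1)p2^{p-1}$, minimality shows that (3.3) holds at $\bar z$ with $\beta=c$ and

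$$\bar k=c|\bar z-x|^{p-1}+\gamma\in L_q,\qquad \bar k>|\bar z^*|.$$

For fixed $n$ and a.e. $\omega$, (3.3) holds for $(z_n,k_n)$ with some finite $\beta$: use the subgradient inequality for small $h$, and (G) for the other $h$. So the sets $\Omega_m$ on which it holds with $\beta=m$ increase to a set of full measure. They are measurable, as in Lemma 2.1.

Outside $\Omega_m$, replace $(z_n,z_n^*,k_n)$ by $(\bar z,\bar z^*,\bar k)$. For large $m$, this changes $z_n$ in $L_p$, $f(z_n)$ in $L_1$, and $z_n^*,k_n$ in $L_q$ by less than $1/n$. The new triple satisfies (3.3) with a constant $\beta$, and we conclude as before.

PROOF OF THE INEQUALITY $\le$. Let $r<(I_f)^\uparrow(x;y)$ be real, and put $J(y')=\|y'-y\|_p^p$. For every sufficiently small $\tau>0$, (1.1) provides $x_n\to x$ with $I_f(x_n)\to I_f(x)$, and $t_n\to0_+$, such that

$$\Delta_n(y'):=\frac{I_f(x_n+t_ny')-I_f(x_n)}{t_n}\ge r\qquad\text{whenever }J(y')\le2\tau.$$

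*Step 1: a multiplier.* Set

$$\lambda_n=1+\sup_{J(y')>\tau}\frac{(r-\Delta_n(y'))^+}{J(y')-\tau}.$$

Only those $y'$ with $J(y')>2\tau$ contribute, and for them $J(y')-\tau\ge\max\{\tau,J(y')/2\}$. Lemma 1.1 gives, uniformly in $y'$,

$$t_n(r-\Delta_n(y'))\le\eta+o(1)+2^{p-1}c_\eta t_n^pJ(y').$$

Hence $\limsup t_n\lambda_n\le\eta/\tau$ for every $\eta>0$. Thus $t_n\lambda_n\to0$, and we may suppose all $\lambda_n$ finite. We claim that

$$\Delta_n(y')+(\lambda_n-1)(J(y')-\tau)\ge r\qquad(y'\in L_p).\tag{3.5}$$

This is clear if $J(y')\ge\tau$ or $\Delta_n(y')=\infty$. Otherwise, take any $y''$ with $J(y'')>\tau$ and $\Delta_n(y'')<r$, and write $\tau=\theta J(y')+(1-\theta)J(y'')$. By Lyapunov's convexity theorem, some function $1_Ay'+1_{\Omega\setminus A}y''$ has $J=\tau$ and $\Delta_n=\theta\Delta_n(y')+(1-\theta)\Delta_n(y'')$. The latter number is therefore at least $r$, which means that

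$$\frac{\Delta_n(y')-r}{\tau-J(y')}\ge\frac{r-\Delta_n(y'')}{J(y'')-\tau}.$$

The left side is also non-negative, so it is at least $\lambda_n-1$. This proves (3.5).

*Step 2: pointwise subgradients.* Fix $n$ and write $t=t_n$, $\Lambda=\lambda_nt^{1-p}$ and $\bar u=x_n+ty$. Define

$$m(\omega)=\inf_e\big(f_\omega(e)+\Lambda|e-\bar u(\omega)|^p\big),\qquad g_\omega(u)=\inf_e\big(f_\omega(e)+2\Lambda|e-u|^p\big).$$

We have $m\le f(x_n)+\Lambda|ty|^p$. By (3.5) and the interchange theorem, $m$ is integrable and

$$\int(m-f(x_n))\,d\mu\ge t\big(r+(\lambda_n-1)\tau\big).\tag{3.6}$$

Fix $\omega$ with $m(\omega)$ and $f_\omega(x_n(\omega))$ finite. The function minimized in $g(u)$ is coercive, uniformly for bounded $u$. So the infimum is attained and $g$ is locally Lipschitz. Also $g(\bar u)-g(x_n)\ge m-f(x_n)$. Lebourg's theorem and the gradient formula ([4], 2.3.7 and 2.5.1) give a point $u$ at which $e^*=\nabla g(u)$ exists and

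$$|u-x_n|\le t(|y|+\gamma),\qquad\langle e^*,y\rangle\ge t^{-1}(m-f(x_n))-\tau\gamma.\tag{3.7}$$

Let $e$ attain the infimum defining $g(u)$. Then $g(u+h)-g(u)$ is bounded above both by $f(e+h)-f(e)$ and by $2\Lambda(|u+h-e|^p-|u-e|^p)$. If $p=1$, then $g$ is moreover $2\Lambda$-Lipschitz on $E$. Therefore, with $0^0=1$,

$$\begin{gathered}e^*\in\partial^Ff(e),\qquad w(e,e^*)\le2p\Lambda|e-u|^{p-1},\\ f(e)+2\Lambda|e-u|^p\le f(x_n)+2\Lambda|x_n-u|^p.\end{gathered}\tag{3.8}$$

Choose measurably $(u,e,e^*)=(u_n,z_n,z_n^*)$ satisfying (3.7) and (3.8).

*Step 3: estimates.* Combine (3.8) with the inequalities

$$f(z_n)\ge m-\Lambda|z_n-\bar u|^p,\qquad |z_n-\bar u|^p\le\tfrac32|z_n-u_n|^p+c_p|u_n-\bar u|^p.$$

With a constant $c'$ depending only on $p$, we get

$$\tfrac12\Lambda|z_n-u_n|^p\le c'\Lambda t^p(|y|+\gamma)^p+f(x_n)-m.$$

Integrate, use (3.6), and divide by $\Lambda t^p=\lambda_nt\ge t$. This gives $\|z_n-u_n\|_p\le Mt_n$, with $M>0$ independent of $n$. Hence $z_n\to x$ in $L_p$, and (3.8) yields

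$$\|w_n\|_q\le2pM^{p-1}\lambda_n,\qquad I_f(z_n)\le I_f(x_n)+2\lambda_nt_n\big\||y|+\gamma\big\|_p^p.$$

Since $\lambda_nt_n\to0$, Lemma 1.1 shows that $(z_n,z_n^*)$ is a test sequence. For $\varepsilon=\tau/(2pM^{p-1})$, (3.6) and (3.7) give

$$\int\langle z_n^*,y\rangle\,d\mu-\varepsilon\|w_n\|_q\ge r-2\tau.$$

It remains to let $\tau\to0$ and $r\to(I_f)^\uparrow(x;y)$. ∎

PROOF OF THEOREM A. By Lemma 1.1, every test sequence has a subsequence along which $z_n\to x$ and $f(z_n)\to f(x)$ a.e. Along it, $\ell\le\liminf w_n$. If $\partial^\uparrow I_f(x)\ne\emptyset$, Proposition 3.1 with $y=0$ gives such a sequence with $\|w_n\|_q$ bounded. Hence $\ell\in L_q$.

Assume from now on that $\ell\in L_q$. Fix $y\in L_p$ and put $H=\sigma(L,y)$.

*Lower bound.* For integers $j\ge1$, let $H_j=\inf_\delta\sigma(G_{\ell+j\gamma,\delta},y)$. Then $|H_j|\le(\ell+j\gamma)|y|$, and $H_j$ increases to $H$ by (1.3). Choose measurably $z_n\in U_{\gamma/n}$ and $z_n^*\in\partial^Ff(z_n)$ such that

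$$w_n\le\ell+j\gamma,\qquad\langle z_n^*,y\rangle\ge H_j-\gamma/n.$$

This is a test sequence with $\|w_n\|_q$ bounded. Letting $\varepsilon\to0$ in Proposition 3.1, and then $j\to\infty$, we obtain $(I_f)^\uparrow(x;y)\ge\int H\,d\mu$. The case $y=0$ shows that $\partial^\uparrow I_f(x)\neq\emptyset$.

*The case $y\notin\mathcal T$.* There are $\eta>0$, $\rho_n\to\infty$, $\delta_n\to0$, a set $A$ of finite measure, and sets $A_n\subset A$ with $\mu(A_n)\ge\eta$ on which $s_{\rho_n,\delta_n}(y)>\eta$. Take the preceding test sequence for $j=1$. Redefine it on $A_n$ so that $z_n\in U_{\delta_n}$, $w_n\le\rho_n$ and $\langle z_n^*,y\rangle>\eta\rho_n$ there. It is still a test sequence, and

$$\int\langle z_n^*,y\rangle\,d\mu-\varepsilon\|w_n\|_q\ge\rho_n\big(\eta^2-\varepsilon\|1_A\|_q\big)-O(1).$$

A small $\varepsilon$ gives $(I_f)^\uparrow(x;y)=\infty$.

*The case $y\in\mathcal T$.* We may suppose $H$ integrable. Take $\varepsilon>0$ and a test sequence, and put $\varphi_n=\langle z_n^*,y\rangle$ and $W_n=\|w_n\|_q$. Pass to a subsequence which realizes the upper limit in Proposition 3.1, along which $z_n\to x$ and $f(z_n)\to f(x)$ a.e., and along which $W_n$ is bounded or tends to $\infty$. For all $M>0$ and $A\in\mathcal S$,

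$$\nu\{w_n>M\}\le\|\gamma\|_pW_n/M,\qquad\int_A|\varphi_n|\,d\mu\le W_n\|1_Ay\|_p.\tag{3.9}$$

Suppose that $W_n$ is bounded. By (1.3), $(\varphi_n-H)^+1_{\{w_n\le M\}}\to0$ a.e. for each $M$. By (3.9), $(\varphi_n-H)^+$ tends to $0$ in measure and is equi-integrable. Vitali's theorem gives $\limsup\int\varphi_n\,d\mu\le\int H\,d\mu$.

Suppose that $W_n\to\infty$. Choose $\delta_n\to0$ with $\nu\{z_n\notin U_{\delta_n}\}\to0$. Outside a set of $\nu$-measure at most $\|\gamma\|_p/M+o(1)$, we have

$$\varphi_n^+/W_n\le M\,s_{MW_n,\delta_n}(y).$$

Thus $\varphi_n^+/W_n\to0$ in measure, and in $L_1$ by (3.9) and Vitali's theorem. Hence $\int\varphi_n\,d\mu-\varepsilon W_n\to-\infty$. This completes the proof of (3.1).

*The subdifferential.* Each $s_{\rho,\delta}(\omega,.)$ is non-negative, sublinear and $1$-Lipschitz, so $\mathcal T$ is a closed convex cone. It is also decomposable: it contains $1_Ay+1_{\Omega\setminus A}y'$ whenever it contains $y$ and $y'$. By [11], Theorem 3.1, a non-empty closed decomposable subset of $L_p$ has the form $L_p(T)$, with $T$ measurable and closed valued. There is then a sequence $y_j\in\mathcal T$ whose values are dense in $T(\omega)$. Its non-negative rational combinations belong to $\mathcal T$, so $T(\omega)$ is a.e. a convex cone.

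The support function of $C=\overline{\operatorname{co}}(L+T^\circ)$ equals $\sigma(L,.)$ on $T$ and $+\infty$ elsewhere. So $C$ is measurable, and (3.1) reads $(I_f)^\uparrow(x;y)=\int\sigma(C,y)\,d\mu$. The interchange theorem, applied to $\sigma(C,.)-\langle x^*,.\rangle$ for $x^*\in L_q$, gives (3.2). ∎

COROLLARY 3.2. *Let $p>1$ and $\ell\in L_q$. The right side of (0.1) is given by (3.1), with almost everywhere convergence replacing convergence in measure in the definition of $\mathcal T$. In particular, (0.1) is an equality whenever its right side is finite.*

PROOF. The limits of sequences $e_n^*/\rho_n$, where $e_n^*\in G_{\rho_n,\delta_n}$ and $(\rho_n,\delta_n)\to(\infty,0)$, form the set $B\cap\partial^\infty f(x)$. Hence $s_{\rho,\delta}(\omega,v)\to0$ if and only if $v\in(\partial^\infty f(x))^\circ$. By (1.2), $f^\uparrow(x;v)$ equals $\sigma(L,v)$ in this case and $+\infty$ otherwise. ∎

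## 4. The possible pairs of subdifferentials

THEOREM B. *Let $(\Omega,\mathcal S,\mu)$ and $E$ be as in Section 1, and let $1\le p<\infty$. Let $C,D$ be measurable multifunctions with non-empty closed convex values in $E$, such that $L_q(C)\ne\emptyset$. The following are equivalent.*

(i) *There are a normal integrand $f$ and a point $x\in L_p$, with $f(x)$ integrable and (G) satisfied, such that*

$$\partial^\uparrow I_f(x)=L_q(C)\qquad\text{and}\qquad\partial^\uparrow f_\omega(x(\omega))=D(\omega)\ \text{ a.e.}$$

(ii) *For almost every $\omega$ such that $C(\omega)\ne D(\omega)$, the set $C(\omega)$ is unbounded and*

$$\begin{cases}C(\omega)\subset D(\omega)&\text{if }p=1,\\ D(\omega)=\overline{C(\omega)+\operatorname{rec}D(\omega)}\ \text{ and }\ \dim\operatorname{rec}D(\omega)\ge2&\text{if }p>1.\end{cases}$$

*When (ii) holds, one can take $x=0$, with $I_f$ finite and continuous on $L_p$, and with every $f_\omega$ differentiable on $E$ and of class $C^\infty$ on $E\setminus\{0\}$.*

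Two lemmas give the restrictions in (ii), and two others supply the examples.

LEMMA 4.1. *If $y_1,\dots,y_m\in\mathcal T$, then $\inf_{\delta>0}\liminf_{n\to\infty}\sum_is_{n,\delta}(y_i)=0$ a.e.*

PROOF. The sum is dominated by $\sum_i|y_i|\in L_1(\nu)$, so its $\nu$-integral tends to $0$ as $(n,\delta)\to(\infty,0)$. Apply Fatou's lemma. ∎

LEMMA 4.2. *Fix $\delta>0$ and $\omega$ with $\ell(\omega)<\infty$.*

(a) *If $f_\omega$ is not Lipschitz near $x(\omega)$, then $G_{\rho,\delta}(\omega)$ contains a vector of norm $\rho$ for all large $\rho$.*

(b) *If $p>1$, $|v|=1$ and $v\in\partial^\infty f_\omega(x(\omega))\subset\mathbb Rv$, then $d\big(v/2,\rho^{-1}G_{\rho,\delta}(\omega)\big)\to0$ as $\rho\to\infty$.*

PROOF. We may suppose $x=0$ and $f(0)=0$.

(a) Let $K=E$ if $p=1$, and $K=\delta B$ if $p>1$. There is $k>0$ with $f(e)\ge-k\max\{|e|,\delta\}$ on $K$. For $\rho>2k$, the function

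$$g(u)=\min_{e\in K}\big(f(e)+\rho|e-u|\big)$$

is $\rho$-Lipschitz, and $g\le f$ on $K$. So there is $u$ with $|u|<\min\{\delta/4,\delta/\rho\}$ and $g(u)<f(u)$. A minimizer $e$ for this $u$ differs from $u$ and satisfies $f(e)+\rho|e-u|\le\rho|u|$. Hence $f(e)\le\delta$ and

$$\rho|e|\le2\rho|u|+k\max\{|e|,\delta\},$$

which forces $|e|<\delta$. Thus $\rho(u-e)/|u-e|\in\partial^Ff(e)$. If $p=1$, minimality over $E$ also gives $\kappa(e)\le\rho$.

(b) Let $P$ be the orthogonal projection onto $v^\perp$, and let $0<\eta<1$. Since $\partial^\infty f(0)\subset\mathbb Rv$, we may decrease $\delta$ so that every Fréchet subgradient $z^*$ of sufficiently large norm, at a point of $U_\delta$, satisfies $|Pz^*|\le\eta|\langle z^*,v\rangle|$. It then suffices to find, for every large $\rho$, a Fréchet subgradient at a point of $U_\delta$ with $\langle z^*,v\rangle=\rho$. Indeed, it will belong to $G_{2\rho,\delta}$ and satisfy $|z^*-\rho v|\le\eta\rho$.

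Let $\rho\ge2(\delta-\inf_{\delta B}f)/\delta$. As $v\in\partial^\infty f(0)$, there are $e$ and $e^*\in\partial^Ff(e)$ with $|e|<\delta/2$, $f(e)<\delta$ and $\langle e^*,v\rangle>\rho$. Choose $0<t<\delta/2$ such that $f(e)+\rho t<\min\{\delta,f(e+tv)\}$. For integers $j\geq1$, let $z_j$ minimize

$$f(z)-\rho\langle v,z-e\rangle+j|P(z-e)|^2\qquad\text{on }K=\{z\in\delta B:\langle v,z-e\rangle\le t\}.$$

The minimum is at most $f(e)$. A cluster point of $(z_j)$ therefore has the form $e+\bar tv$, with $f(e+\bar tv)-\rho\bar t\le f(e)$. The choices of $\rho$ and $t$ give $-\delta/2\le\bar t<t$, so this point is interior to $K$. Some $z_j$ is then interior to $K$. It satisfies $f(z_j)\le f(e)+\rho t<\delta$, and $z^*=\rho v-2jP(z_j-e)$ belongs to $\partial^Ff(z_j)$. ∎

The next lemma is an elementary form of the lamination construction. For related results on gradient ranges, see [1].

LEMMA 4.3. *Let $V\subset E$ be open and non-empty, let $\eta>0$, and let $\Pi$ be the polygonal path with vertices $0=\xi_0,\xi_1,\dots,\xi_m$. There is $\phi\in C_c^\infty(V)$ such that $|\phi|\le\eta$ and $d(\nabla\phi,\Pi)\le\eta$ everywhere, and each $\xi_i$ is the value of $\nabla\phi$ on a non-empty open subset of $V$.*

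PROOF. For $m=0$ take $\phi=0$. Suppose that $\phi$ has been found for $m-1$ and $\eta/2$. Choose a ball in $V$, with centre $e_0$, on which $\nabla\phi=\xi_{m-1}$. Take it so small that its closure contains none of the open sets already obtained. Let $0\le\chi\le1$ be smooth, supported in this ball, and equal to $1$ near $e_0$. Let $h:\mathbb R\to\mathbb R$ be smooth and bounded, with $0\le h'\le1$ and $h'=1$ near $0$. Add to $\phi$ the function

$$k^{-1}\chi(e)\,h\big(k\langle\xi_m-\xi_{m-1},e-e_0\rangle\big).$$

Its gradient is $\chi h'\,(\xi_m-\xi_{m-1})+O(1/k)$, and equals $\xi_m-\xi_{m-1}$ near $e_0$. A large $k$ completes the induction. ∎

LEMMA 4.4. *Let $V,\eta$ be as above, and let $|v|=1$, $R>0$ and $\zeta\in E$. There is $\psi\in C_c^\infty(V)$, with $|\psi|\le\eta$, whose gradient takes the value $\zeta$ in $V$, and such that each $e\in V$ satisfies one of the following:*

(a) $d(\nabla\psi(e),[0,Rv])\le\eta$;

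(b) $d(\nabla\psi(e),[0,\zeta])\le\eta$, *and $\psi(e')\le\psi(e)-\frac R2|e'-e|$ for some $e'\in V\setminus\{e\}$.*

PROOF. Apply Lemma 4.3 to $[0,Rv]$ with tolerance $\eta/2$. The gradient obtained equals $Rv$ on a ball $e_0+rB\subset V$. Add a function given by Lemma 4.3 in the interior of $e_0+(r/5)B$, for the path $0,-Rv,\zeta-Rv$ and the tolerance $\min\{\eta/2,Rr/5\}$. Call the sum $\psi$.

Outside the smaller ball, (a) holds. Inside it, the gradient is within $\eta$ of $[0,Rv]\cup[0,\zeta]$. For $e$ in that ball and $e'=e_0-rv$, we have $\psi(e)-\psi(e')\ge3Rr/5$ and $|e-e'|\le6r/5$. ∎

PROOF OF THEOREM B, (i) $\Rightarrow$ (ii). A measurable closed valued multifunction which has a selection in $L_q$ has a sequence of such selections with dense values. So $C$ is a.e. the multifunction in (3.2), and (0.2) gives $C\subset D$ a.e.

Let $A=\{\omega:T(\omega)=E\}$. By (3.2), $C$ is unbounded a.e. outside $A$. Apply Lemma 4.1 to the functions $\pm u_i1_A$, where $(u_i)$ is an orthonormal basis. By Lemma 4.2(a), $f_\omega$ is Lipschitz near $x(\omega)$ for a.e. $\omega\in A$.

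At such a point $L=\partial^Lf(x)$, even if $p=1$. Indeed, if $f$ is $k$-Lipschitz on $x+2rB$, then $\kappa\le2\kappa(x)+k$ on $x+rB$. Also $\partial^\infty f(x)=\{0\}$. By (1.2), $D=\overline{\operatorname{co}}\,L\subset C$. Thus $C=D$ a.e. on $A$, which settles the case $p=1$.

Let $p>1$. By (1.2), $\partial^\infty f(x)\subset\operatorname{rec}D$, and

$$D=\overline{\operatorname{co}}(L+\partial^\infty f(x))\subset\overline{C+\operatorname{rec}D}\subset D.$$

Take $y_j\in\mathcal T$ with values dense in $T$, and discard the null sets given by Lemma 4.1 for the individual $y_j$. Suppose that $\dim\operatorname{rec}D(\omega)\le1$, and let $v$ be a unit vector of $\partial^\infty f_\omega(x(\omega))$. Lemma 4.2(b) gives

$$\liminf_ns_{n,\delta}(\omega,y_j(\omega))\ge\tfrac12\langle v,y_j(\omega)\rangle\qquad\text{for all }\delta>0.$$

Hence $\langle v,y_j(\omega)\rangle\le0$ for every $j$. So $\partial^\infty f(x)\subset T^\circ$ at $\omega$, and $D(\omega)\subset C(\omega)$.

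PROOF OF THEOREM B, (ii) $\Rightarrow$ (i). Adding $\langle x^*(\omega),e\rangle$ to an integrand, with $x^*\in L_q$, preserves (G) and translates both subdifferentials by $x^*$. We may therefore assume $0\in C(\omega)\subset D(\omega)$. Then $\operatorname{rec}C=\bigcap_{k\geq1}k^{-1}C$ is measurable and contained in $C$, and likewise for $D$.

*Step 1: the integrand.* Let $S$ be the unit sphere of $E$. Put $X=E\times S\times E$ if $p=1$, and $X=E\times S\times S$ if $p>1$. Choose $(\xi_n,v_n,\zeta_n)\in X$ and $\varepsilon_n\in(0,1)$, with $\varepsilon_n\to0$, such that every point of $X$ is within $\varepsilon_n$ of $(\xi_n,v_n,\zeta_n)$ for infinitely many $n$. To obtain them, list successively finite $2^{-k}$-nets of an increasing sequence of compact sets covering $X$.

Let $V_j=\{e:4^{-j}<|e|<2\cdot4^{-j}\}$. We set

$$f(\omega,e)=\sum_{n\ge1/\gamma(\omega)}\big(c_n(\omega)\phi_n(e)+c_n'(\omega)\psi_n(e)\big),$$

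where $\phi_n\in C_c^\infty(V_{2n-1})$, $\psi_n\in C_c^\infty(V_{2n})$ and the coefficients are defined as follows.

The function $\phi_n$ is given by Lemma 4.3 for the segment $[0,\xi_n]$. We put $c_n(\omega)=1$ if $d(\xi_n,C(\omega))\le\varepsilon_n$, and $c_n(\omega)=0$ otherwise.

If $p=1$, let $R_n=n(1+|\zeta_n|)$, and take $\psi_n$ from Lemma 4.4 for $v_n,R_n,\zeta_n$. We put $c_n'(\omega)=1$ if

$$d(v_n,\operatorname{rec}C(\omega))\le\varepsilon_n\quad\text{and}\quad d(\zeta_n,D(\omega))\le\varepsilon_n,$$

and $c_n'(\omega)=0$ otherwise.

If $p>1$, take $\psi_n$ from Lemma 4.3 for the path $0,v_n,\zeta_n$. Since $\nu$ is atomless, there is a measurable $\theta:\Omega\to[0,1]$ which is uniformly distributed under $\nu$. Let

$$N_n=2^n\log\big(4n/\sqrt{\varepsilon_n}\big),\qquad R_n(\omega)=\exp\big(N_n(1+\theta(\omega))\big).$$

We put $c_n'(\omega)=R_n(\omega)$ if

$$d(v_n,\operatorname{rec}C(\omega))\le\varepsilon_n,\qquad d(\zeta_n,\operatorname{rec}D(\omega))\le\varepsilon_n,\qquad d(0,[v_n,\zeta_n])\ge\sqrt{\varepsilon_n},$$

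and $c_n'(\omega)=0$ otherwise.

Each coefficient is measurable and bounded in $\omega$. We can thus choose the tolerances in the two lemmas so small that $c_n\phi_n$ and $c_n'\psi_n$ are bounded in absolute value by $|e|^2/n$, and have gradients within $1/n$ of the corresponding paths multiplied by $c_n$ and $c_n'$.

Then $|f(\omega,e)|\le\min\{\gamma(\omega),|e|^2\}$. So $f_\omega$ is smooth off the origin and has derivative $0$ at the origin. Condition (G) holds at $x=0$, and $I_f$ is finite and continuous. The Fréchet subgradients of $f_\omega$ are its gradients.

*Step 2: location of the gradients.* Fix $\omega$. Call $e$ *exceptional of index $n$* if $e\in V_{2n}$ and $d(\nabla f(e),\mathbb R_+v_n)>1/n$. Put $\eta_n=\sqrt{\varepsilon_n}+1/n$. Outside the sets $V_j$ the gradient vanishes. At a non-exceptional point of $V_{2n-1}\cup V_{2n}$,

$$d(\nabla f(e),C)\le\eta_n(1+|\nabla f(e)|).\tag{4.1}$$

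At an exceptional point of index $n$, (4.1) holds with $D$ in place of $C$. For $p=1$, this is because the gradient is within $1/n$ of $[0,\zeta_n]$. For $p>1$, it is within $1/n$ of $R_n\zeta$ for some $\zeta\in[v_n,\zeta_n]$, and $d(\zeta,\operatorname{rec}D)\le\varepsilon_n\le\sqrt{\varepsilon_n}\,|\zeta|$. At such a point we also have

$$\begin{cases}\kappa(e)\ge R_n/2\ \text{ and }\ |\nabla f(e)|\le R_n/n&\text{if }p=1,\\ \tfrac12\sqrt{\varepsilon_n}\,R_n\le|\nabla f(e)|\le2R_n&\text{if }p>1.\end{cases}\tag{4.2}$$

In both cases the weight at an exceptional point of index $n$ is at least $n/2$.

*Step 3: $L=C$.* The last remark and (4.1) give $L\subset C$. Conversely, let $\xi\in C(\omega)$. Along a subsequence, $c_n(\omega)=1$ and $\xi_n\to\xi$, and $\xi_n=\nabla f(e_n)$ for some $e_n\in V_{2n-1}$. This proves $\xi\in L$ if $p>1$.

If $p=1$ we must also bound $\kappa(e_n)$. The function $\phi_n$ is $(|\xi_n|+1)$-Lipschitz. If $e'$ lies in another set $V_j$, then

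$$|f(e')-f(e_n)|\le|e'|^2+|e_n|^2\le\max\{|e'|,|e_n|\}\le2|e'-e_n|.$$

Hence $\kappa(e_n)\le|\xi_n|+2$, and again $\xi\in L$.

*Step 4: $\partial^\uparrow f_\omega(0)=D(\omega)$.* By Step 2, $\partial^Lf(0)\subset D$ and $\partial^\infty f(0)\subset\operatorname{rec}D$. With (1.2) and Step 3, this gives $C\subset\partial^\uparrow f(0)\subset D$. Suppose that $C(\omega)\ne D(\omega)$. By (ii), there is a unit vector $v\in\operatorname{rec}C(\omega)$.

If $p=1$, let $\zeta\in D(\omega)$. Along a subsequence, $c_n'(\omega)=1$ and $(v_n,\zeta_n)\to(v,\zeta)$. Hence $\zeta\in\partial^Lf(0)$.

If $p>1$, let $\zeta\ne-v$ be a unit vector of $\operatorname{rec}D(\omega)$. Since $0\notin[v,\zeta]$, there is a subsequence along which $c_n'(\omega)=R_n(\omega)$ and $(v_n,\zeta_n)\to(v,\zeta)$. The vector $R_n\zeta_n$ is then a gradient in $V_{2n}$, so $\zeta\in\partial^\infty f(0)$. As $\dim\operatorname{rec}D\ge2$, these $\zeta$ are dense in $S\cap\operatorname{rec}D$. Hence $\partial^\uparrow f(0)\supset\overline{C+\operatorname{rec}D}=D$.

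*Step 5: $\partial^\uparrow I_f(0)=L_q(C)$.* We have $\ell=0$ if $p>1$ and $\ell\le1$ if $p=1$, so Theorem A applies. By Step 3, it suffices to show that $y\in\mathcal T$ whenever $\int\sigma(C,y)\,d\mu<\infty$. For then (3.1) gives $(I_f)^\uparrow(0;y)=\int\sigma(C,y)\,d\mu$ for all $y$.

Such a $y$ takes its values in $(\operatorname{rec}C)^\circ$ a.e. Suppose that $e_j\to0$ are non-exceptional and $|\nabla f(e_j)|\le\rho_j\to\infty$. By (4.1), all cluster points of $\nabla f(e_j)/\rho_j$ lie in $\operatorname{rec}C$. So the contribution of non-exceptional points to $s_{\rho,\delta}(y)$ tends to $0$ a.e.

Exceptional points of $\delta B$ have index at least $n(\delta)$, where $n(\delta)$ does not depend on $\omega$ and tends to $\infty$ as $\delta\to0$. If $p=1$, (4.2) shows that they contribute at most $2|y|/n(\delta)$.

If $p>1$, suppose that an exceptional point of index $n$ satisfies $\rho/n\le|\nabla f(e)|\le\rho$. By (4.2),

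$$\frac{\rho}{2n}\le R_n(\omega)\le\frac{2\rho}{\sqrt{\varepsilon_n}}.$$

This confines $\theta(\omega)$ to an interval of length $2^{-n}$, determined by $n$ and $\rho$. Therefore, outside a set of $\nu$-measure at most $2^{1-n(\delta)}$, exceptional points contribute at most $|y|/n(\delta)$. In both cases $y\in\mathcal T$. ∎

For example, with $p=1$ and $E=\mathbb R$, one can have $C=(-\infty,0]$ and $D=(-\infty,1]$. For non-zero $y\ge0$ the two sides of (0.1) are then $0$ and $\|y\|_1$. So the last assertion of Corollary 3.2 fails for $p=1$.

## 5. Non-existence of a pointwise formula

For $p>1$, the cone $T(\omega)$ in (3.2) is not determined by $f_\omega$ and $x(\omega)$, even when $f$ does not depend on $\omega$.

PROPOSITION 5.1. *Let $1<p<\infty$, let $\Omega=[0,1]$ with Lebesgue measure, and put $\Sigma=[0,1]\times\{0\}$ and $v=(1,0)$. There is a bounded differentiable $g:\mathbb R^2\to\mathbb R$, with $\partial^\uparrow g=\mathbb R^2$ on $\Sigma$, such that for measurable $x:\Omega\to\Sigma$,*

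$$\partial^\uparrow I_g(x)=\begin{cases}L_q(\Omega,\mathbb R^2)&\text{if }x\text{ is constant},\\ L_q(\mathbb R_+v)&\text{if the distribution of }x\text{ has no atom.}\end{cases}$$

*Consequently there is no choice of sets $\Phi(e)\subset\mathbb R^2$ such that $\partial^\uparrow I_g(x)=L_q(\Phi(x(.)))$ at all points $x$ where the left side is non-empty.*

PROOF. Take $\gamma=1$. Let $(t_n)$ be dense in $[0,1]$, and let $V_n$ be the open disc with centre $(t_n,2^{-n})$ and radius $2^{-n-2}$. Let $\Pi$ be the path with vertices $0,(1,0),(0,1),(-1,0),(0,-1)$, and let $R_n=4^{n^2}$. Take $\phi_n$ from Lemma 4.3 for $V_n$, the path $R_n\Pi$ and the tolerance $4^{-n}$.

The function $g=\sum\phi_n$ is bounded, is smooth off the horizontal axis, and satisfies $g(e_1,e_2)=O(e_2^2)$. It is therefore differentiable. At each point of $\Sigma$ we have $0\in\partial^Lg\subset\mathbb R_+v$, and $\partial^\infty g$ contains the four non-zero vertices of $\Pi$. Hence $\partial^\uparrow g=\mathbb R^2$ on $\Sigma$, and $\ell=0$ for every $x$ with values in $\Sigma$.

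Let $x$ be constant. For each $\delta$, infinitely many $V_n$ lie in $U_\delta$, and for these $s_{R_n,\delta}(y)\ge|y|/\sqrt2$ on all of $\Omega$. Thus $\mathcal T=\{0\}$, and $C=\mathbb R^2$ by (3.2).

Let the distribution of $x$ have no atom, let $y\in L_p$ satisfy $\langle v,y\rangle\le0$, and fix $\eta>0$. Gradients within distance $1$ of $\mathbb R_+v$ contribute at most $|y|/\rho$ to $s_{\rho,\delta}(y)$. The other gradients in $V_n$ have norm in $[R_n/2,2R_n]$. For large $\rho$, at most one of these intervals meets $[\eta\rho,\rho]$, and its index $n$ tends to infinity with $\rho$.

If $d(x(\omega),V_n)\le\delta$, then $x(\omega)$ lies in a fixed interval of length $2\delta+2^{-n-1}$. The measure of the set of such $\omega$ tends to $0$ as $(\rho,\delta)\to(\infty,0)$. Outside this set, $s_{\rho,\delta}(y)\le\max\{\eta,1/\rho\}|y|$. Hence $y\in\mathcal T$.

It follows that $T^\circ\subset\mathbb R_+v$, and so $0\in C\subset\mathbb R_+v$. As $C\ne\mathbb R^2$, Theorem B shows that $C$ is unbounded. Thus $C=\mathbb R_+v$.

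Finally, the constant functions $x$ would force $\Phi=\mathbb R^2$ on $\Sigma$, and $x(\omega)=(\omega,0)$ contradicts this. ∎
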